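# INVERSE STRONGLY MONOTONE MAPPINGS IN HADAMARD SPACES: SHARP RELAXATION CONSTANTS AND A SPLITTING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the constant $\alpha$ of an inverse strongly monotone mapping $T$ in a Hadamard space. We prove that the relaxation $(1-\mu)I\oplus\mu T$ has the constant $\min\{\alpha/\mu,\,1-\mu+\mu\alpha\}$, and that no larger constant is valid in all Hadamard spaces. We then show that the range $\alpha>1$ is rigid for self-mappings of a proper, geodesically complete, and cocompact Hadamard space. They all satisfy $d(p,Tp)\le C/(\alpha-1)$, with $C$ depending only on the space, if and only if the space does not split off a line. If one tangent cone of such a space does not split off a line, then the identity is the only self-mapping with $\alpha>1$. Finally, we give a sharp displacement bound for domains with interior in Hadamard manifolds, an application to proximal mappings, and examples.

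**Keywords.** CAT(0) space; Euclidean factor; Generalized demimetric mapping; Inverse strongly monotone mapping; Quasilinearization.

## 1. Introduction

The problem behind this paper is to find $p\in S$ with $Tp=p$, where $S$ is a nonempty, closed, and convex subset of a Hadamard space $X$ and $T:S\to X$. The solution set is denoted by $F(T)$. Most methods for this problem use the relaxation $T_\mu:=(1-\mu)I\oplus\mu T$ with $\mu\in(0,1)$.

In a Hilbert space, the usual assumption is that $I-T$ is $\alpha$-cocoercive. Since $I-T_\mu=\mu(I-T)$, the relaxation has the constant $\alpha/\mu$. Thus the constant can be made as large as one wishes. Alizadeh et al. [1] carried this assumption to CAT(0) spaces by means of the quasilinearization of Berg and Nikolaev [8],
$$\langle\overrightarrow{wx},\overrightarrow{yz}\rangle:=\tfrac12\big(d^2(w,z)+d^2(x,y)-d^2(w,y)-d^2(x,z)\big).$$

**Definition 1.1.** Let $\alpha,\theta>0$. A mapping $T:S\to X$ is said to be:

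(i) $\alpha$-inverse strongly monotone (see [1]) if, for all $p,q\in S$,
$$d^2(p,q)-\langle\overrightarrow{TpTq},\overrightarrow{pq}\rangle\ge\alpha\Psi_T(p,q),\tag{1.1}$$
where $\Psi_T(p,q):=d^2(p,q)+d^2(Tp,Tq)-2\langle\overrightarrow{TpTq},\overrightarrow{pq}\rangle\ge0$;

(ii) $\theta$-generalized demimetric (see [16]) if $F(T)\neq\emptyset$ and $d^2(p,Tp)\le\theta\langle\overrightarrow{pq},\overrightarrow{pTp}\rangle$ for all $p\in S$ and $q\in F(T)$.

**Remark 1.2.** Inequality (1.1) can be written as
$$(2\alpha-1)\Psi_T(p,q)\le d^2(p,q)-d^2(Tp,Tq).\tag{1.2}$$
Hence $\alpha=\frac12$ gives the nonexpansive mappings. The value $\alpha=1$ gives property $(P_2)$ of [3], which metric projections and proximal mappings have [2, 3]. For $\alpha>\frac12$, one obtains the $\frac1{2\alpha}$-firmly nonexpansive mappings of [6, 7].

Alizadeh et al. [1] proved that $T_\mu$ is nonexpansive if $\mu<2\alpha$. Bërdëllima [6] and Bërdëllima et al. [7] obtained constants for compositions and convex combinations when one of the two points in (1.2) is a fixed point. Recently, Maluleka et al. [15] used both notions of Definition 1.1 in an extragradient method for equilibrium problems. They showed that an $\alpha$-inverse strongly monotone mapping with a fixed point is $\frac1\alpha$-generalized demimetric [15, Lemma 4.3], and they used the fact that relaxation changes $\theta$ into $\mu\theta$ [15, Lemma 2.6]. Their test mapping is $p\mapsto\sqrt p$ on $(0,\infty)$ with the logarithmic metric. It has $\theta=\frac12$ and $\alpha=2$, and its space is isometric to $\mathbb R$.

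This suggests two questions, which to our knowledge have not been studied. *Does $\alpha$ improve under relaxation in the way that $1/\theta$ does? Can a curved space carry mappings like this test mapping, with $\alpha>1$ and unbounded displacement $d(p,Tp)$?*

Motivated by these questions, we first find the best relaxation constant valid in all Hadamard spaces (Theorem 3.1). It never exceeds $1$ when $\alpha\le1$. We then show that this barrier comes from the space. If $(\alpha-1)d(p,Tp)$ tends to infinity along a sequence of self-mappings of geodesically complete spaces, then the limit space splits off a line (Theorem 3.4). For proper, geodesically complete, and cocompact spaces, the answer to the second question is therefore yes exactly when there is a Euclidean factor (Corollary 3.5). On regular trees of finite degree at least three, $\alpha>1$ even forces $T=I$ (Corollary 3.6).

The closest rigidity results known to us concern functions on manifolds. Innami [12] showed that a nonconstant affine function splits a complete manifold. Hamilton and Moitra [11] and Criscitiello and Boumal [10] showed that negative curvature restricts smooth convex functions. In particular, an $L$-smooth convex function with a minimizer on hyperbolic space grows at most linearly [10, Proposition 13]. Our splitting theorem needs no potential, fixed point, smoothness, or strictly negative curvature. Two tools come from optimal transport: Lemma 2.3(iv) is a form of the Monge–Mather shortening principle [17, Chapter 8], and Theorem 3.7 uses the mixed derivative of $d^2/2$, as do Kim and McCann [13].

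## 2. Preliminaries

Throughout, $X$ is a Hadamard space; see [4, 9]. We write $(1-t)p\oplus tq$ for the point of $[p,q]$ at distance $t\,d(p,q)$ from $p$. We use the inequalities
$$d^2\big(z,(1-t)p\oplus tq\big)\le(1-t)d^2(z,p)+t\,d^2(z,q)-t(1-t)d^2(p,q),\tag{2.1}$$
$$|\langle\overrightarrow{wx},\overrightarrow{yz}\rangle|\le d(w,x)\,d(y,z),\tag{2.2}$$
and the convexity of $t\mapsto d(\gamma(t),\gamma'(t))$ for constant speed geodesics $\gamma,\gamma'$. The space $X$ is called:

- *flat* if (2.1) is always an equality;
- *proper* if its closed balls are compact;
- *geodesically complete* if every nonconstant geodesic segment extends to a line;
- *cocompact* if the images of some compact set under the isometries of $X$ cover $X$.

We say that $X$ *splits off a line* if it is isometric to a product $\mathbb R\times Y$. Two lines $\ell,\ell'$ are parallel if $d(\ell(s),\ell'(s))$ is bounded.

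Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. The ultralimit of pointed Hadamard spaces $(X_n,p_n)$ consists of the sequences $(y_n)$ with $d(y_n,p_n)$ bounded. The distance is $\lim_\omega d(y_n,y_n')$, and sequences at distance zero are identified. It is a Hadamard space [9, Chapters I.5 and II.3]. If proper spaces converge to a proper space in the pointed Gromov–Hausdorff sense, then their ultralimit is that space.

**Lemma 2.1.** [9, Theorem II.2.14] *In a CAT(0) space, the union of the lines parallel to a given line is convex and splits off a line.*

**Lemma 2.2.** [14, Section 5] *If $X$ is proper and geodesically complete and $p\in X$, then the rescaled spaces $(X,n\,d,p)$ converge, in the pointed Gromov–Hausdorff sense, to the tangent cone at $p$, which is proper.*

Given $T:S\to X$, $\mu\in(0,1)$, and $p,q\in S$, we put $p'=Tp$, $q'=Tq$, $m=T_\mu p$, $n=T_\mu q$, and
$$a=d(p,q),\quad b=d(p',q'),\quad c=d(m,n),\quad D_p=d(p,p'),\quad D_q=d(q,q'),$$
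$$P=\langle\overrightarrow{pq},\overrightarrow{p'q'}\rangle,\qquad Q=\langle\overrightarrow{pq},\overrightarrow{mn}\rangle,\qquad R=\langle\overrightarrow{mn},\overrightarrow{p'q'}\rangle .$$
We abbreviate $\Psi=\Psi_T(p,q)=a^2+b^2-2P$ and $\Psi_\mu=\Psi_{T_\mu}(p,q)=a^2+c^2-2Q$. Parts (i) and (ii) of the next lemma are variants of known inequalities; see [18].

**Lemma 2.3.** *For every mapping $T:S\to X$,*

(i) *$Q\le(1-\mu)a^2+\mu P$ and $R\le(1-\mu)P+\mu b^2$;*

(ii) *$c^2\le(1-\mu)Q+\mu R$;*

(iii) *$\Psi_\mu\le\Psi$;*

(iv) *$(1-\mu)P\le R$.*

*Proof.* With $\Sigma=D_p^2+D_q^2$, we have
$$\begin{aligned}2P&=d^2(p,q')+d^2(q,p')-\Sigma,\\ 2Q&=d^2(p,n)+d^2(q,m)-\mu^2\Sigma,\\ 2R&=d^2(m,q')+d^2(n,p')-(1-\mu)^2\Sigma .\end{aligned}$$
Applying (2.1) to the four squared distances in the last two lines gives (i). For (ii), bound $c^2$ by (2.1) once along $[p,p']$ and once along $[q,q']$, and add.

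The same formulas and (2.2) give
$$P-Q-R+c^2=\langle\overrightarrow{pm},\overrightarrow{nq'}\rangle+\langle\overrightarrow{qn},\overrightarrow{mp'}\rangle-\mu(1-\mu)\Sigma\le-\mu(1-\mu)(D_p-D_q)^2\le0 .$$
Hence $\Psi-\Psi_\mu=b^2-c^2-2(P-Q)\ge b^2+c^2-2R\ge0$, which is (iii).

Finally, $d^2(p,q')\le(\mu D_p+d(m,q'))^2\le\mu D_p^2+d^2(m,q')/(1-\mu)$. Adding the same inequality with $p$ and $q$ exchanged gives (iv). □

For $\alpha>1$, define
$$\rho=\rho(\alpha):=\frac{2\sqrt{\alpha(\alpha-1)}}{2\alpha-1},\qquad\text{so that}\qquad\frac{\alpha-1}{\alpha}\le\rho^2<1 .$$

**Lemma 2.4.** *Let $T:S\to X$ be $\alpha$-inverse strongly monotone with $\alpha>1$. Then*

(i) *$\Psi\le a^2/\alpha^2$, $\ (1-\frac1\alpha)a\le b\le a$, and $|D_p-D_q|\le a/\alpha$;*

(ii) *$P\ge\rho ab$ and $c\ge(1-\mu)\rho a$.*

*Proof.* By (2.2), $a^2\Psi-(a^2-P)^2=a^2b^2-P^2\ge0$. Thus $\alpha\Psi\le a^2-P\le a\sqrt\Psi$, so $\sqrt\Psi\le a/\alpha$. Expanding the definition shows that $\Psi=D_p^2+D_q^2-2\langle\overrightarrow{pp'},\overrightarrow{qq'}\rangle$. Hence $\Psi$ dominates both $(a-b)^2$ and $(D_p-D_q)^2$. Together with (1.2), this proves (i).

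Next, (1.1) is equivalent to
$$(2\alpha-1)P\ge(\alpha-1)a^2+\alpha b^2,\tag{2.3}$$
so $P\ge\rho ab$. By (2.2) and Lemma 2.3(iv), $cb\ge R\ge(1-\mu)\rho ab$. Since $b>0$ whenever $a>0$, (ii) follows. □

**Lemma 2.5.** *Let $T:X\to X$ be $\alpha$-inverse strongly monotone with $\alpha>1$. For $x\in X$ and integers $N\ge1$ and $0\le j\le N$,*
$$d\Big(T^jx,\ \big(1-\tfrac jN\big)x\oplus\tfrac jNT^Nx\Big)\le\frac{j(N-j)}{2\alpha}\,d(x,Tx).$$

*Proof.* Let $x_j=T^jx$ and $\varepsilon=d(x,Tx)/\alpha$, and let $e_j$ be the left-hand side. For $0<j<N$, let $m_j$ be the midpoint of $[x_{j-1},x_{j+1}]$. By (2.1) and Lemma 2.4(i),
$$4d^2(x_j,m_j)\le2d^2(x_{j-1},x_j)+2d^2(x_j,x_{j+1})-d^2(x_{j-1},x_{j+1})=\Psi_T(x_{j-1},x_j)\le\varepsilon^2 .$$
Convexity of the metric now gives $e_j\le\frac12(e_{j-1}+e_{j+1})+\frac\varepsilon2$. Therefore the sequence $e_j-\frac\varepsilon2j(N-j)$ is convex. It vanishes at $j=0$ and $j=N$, so it is nonpositive. □

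## 3. Main Results

This section begins with the relaxation constant and then treats the range $\alpha>1$.

**Theorem 3.1.** *Let $S$ be a nonempty, closed, and convex subset of a Hadamard space $X$. Let $T:S\to X$ be $\alpha$-inverse strongly monotone, where $\alpha>0$, and let $\mu\in(0,1)$. Then $T_\mu$ is $\beta$-inverse strongly monotone with*
$$\beta=\min\Big\{\frac\alpha\mu,\ 1-\mu+\mu\alpha\Big\}.$$
*For each $\alpha$ and $\mu$, no larger constant is valid for all $X$, $S$, and $T$.*

*Proof.* Put $E=(1-\mu)a^2+\mu P-Q$, which is nonnegative by Lemma 2.3(i). By (1.1),
$$a^2-Q=\mu(a^2-P)+E\ge\mu\alpha\Psi+E.\tag{3.1}$$
Expanding and using Lemma 2.3(i) and (ii), we obtain
$$\mu^2\Psi+(1+\mu)E-\Psi_\mu=(1-\mu)Q+\mu\big[(1-\mu)P+\mu b^2\big]-c^2\ge0.\tag{3.2}$$

**Case 1.** Assume that $\alpha\le\mu/(1+\mu)$, so that $\beta=\alpha/\mu\le1/(1+\mu)$. Multiplying (3.2) by $\beta$ gives $\beta\Psi_\mu\le\mu\alpha\Psi+E$.

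**Case 2.** Assume that $\alpha>\mu/(1+\mu)$, so that $\beta=1-\mu+\mu\alpha$. Multiply (3.2) by $1/(1+\mu)$, multiply $\Psi-\Psi_\mu\ge0$ by $\mu\big(\alpha-\frac\mu{1+\mu}\big)$, and add. Again $\beta\Psi_\mu\le\mu\alpha\Psi+E$.

In both cases, (3.1) yields $a^2-Q\ge\beta\Psi_\mu$. The mapping $Tp=(1-\frac1\alpha)p$ on $\mathbb R$ shows that $\alpha/\mu$ cannot be exceeded. Examples 5.1 and 5.2 show the same for $1-\mu+\mu\alpha$. □

**Corollary 3.2.** *Fix $\mu\in(0,1)$. The space $X$ is flat if and only if, for every $\alpha>0$ and every $\alpha$-inverse strongly monotone $T:X\to X$, the relaxation $T_\mu$ is $\frac\alpha\mu$-inverse strongly monotone.*

*Proof.* If $X$ is flat, then $E=0$, and (3.1) and (3.2) give the constant $\alpha/\mu$.

Conversely, a constant mapping $T\equiv z$ has $\alpha=1$ and $P=R=0$. If $T_\mu$ has the constant $1/\mu$, then $c\ge(1-\mu)a$ by Lemma 2.4(i). Lemma 2.3 gives $c^2\le(1-\mu)Q\le(1-\mu)^2a^2$, so equality holds throughout. Hence (2.1) is an equality at $t=\mu$ for all triples of points. The convex function $t\mapsto d^2(z,(1-t)p\oplus tq)-t^2d^2(p,q)$ then meets its chord at an interior point, so it is affine. Thus $X$ is flat. □

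The next lemma is the main step toward the splitting theorem. Where the displacement is large, geodesics that pass near $p$ and head for a suitable distant point are almost parallel.

**Lemma 3.3.** *Let $T:X\to X$ be $\alpha$-inverse strongly monotone with $\alpha>1$. Let $k\ge2$ be an integer, let $r>0$, and suppose that $(\alpha-1)d(p,Tp)\ge k^4r$. Then there exist $z\in X$ and $t\in[kr,d(p,z)]$ with the following property. If $x_1,x_2,y_1,y_2\in X$ satisfy*
$$y_i\in[x_i,z],\qquad d(y_i,p)\le r,\qquad d(x_i,y_i)=t\qquad(i=1,2),\tag{3.3}$$
*then $d(x_1,x_2)\le14t/k$.*

*Proof.* We start with an estimate for any nonexpansive $U:X\to X$. Let $z=Up$, $L=d(p,z)>0$, $t\ge r$, and $\mu=t/(t+L)$, and assume (3.3). Then $d(Ux_i,z)\le d(x_i,p)\le2t$ and $|d(x_i,z)-(t+L)|\le r$. Hence the point $(1-\mu)x_i\oplus\mu z$ lies within $\mu r$ of $y_i$. By convexity of the metric, it lies within $2\mu t$ of $U_\mu x_i$. Thus $d(U_\mu x_i,p)\le r+3\mu t$, and
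$$d(U_\mu x_1,U_\mu x_2)\le2r+6\mu t.\tag{3.4}$$
Put $D=d(p,Tp)$. We choose $U$ and $t$ according to the size of $\alpha$.

**Case 1.** Assume that $\alpha<k^2$. Take $U=T$, so that $L=D$, and take $t=kr/\rho\ge kr$. Since $\rho^2D\ge(\alpha-1)D/\alpha\ge k^2r$, we have $t/D\le\rho/k<1$. By Lemma 2.4(ii) and (3.4),
$$d(x_1,x_2)\le\frac{2r+6\mu t}{(1-\mu)\rho}=\frac{2r}\rho\Big(1+\frac tD\Big)+\frac{6t^2}{\rho D}\le\frac{10t}k .$$

**Case 2.** Assume that $\alpha\ge k^2$. Let $j=\lfloor\alpha/k^2\rfloor\ge\alpha/(2k^2)$ and $N=kj\le\alpha/k$. Take $U=T^N$. Clearly $L\le ND$. Lemma 2.5 with index $1$ gives $D\le L/N+D/k$, that is, $L\ge(k-1)jD$.

Take $t=L/(k-1)\le L$. Then $\mu=1/k=j/N$, and
$$kr\le\frac{k^2r}2\le jD\le t\le2jD .$$
By Lemma 2.4(i), $d(x_i,Tx_i)\le D+2t/\alpha\le(1+4/k^2)D\le2D$. Lemma 2.5 therefore gives
$$d(T^jx_i,U_\mu x_i)\le\frac{jND}\alpha\le\frac tk .$$
Lemma 2.4(i) also gives $d(T^jx_1,T^jx_2)\ge(1-\frac1\alpha)^jd(x_1,x_2)\ge(1-\frac j\alpha)d(x_1,x_2)\ge\frac34d(x_1,x_2)$. Combining these estimates with (3.4), we arrive at
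$$\tfrac34d(x_1,x_2)\le2r+\frac{8t}k\le\frac{10t}k .$$
This proves the lemma. □

**Theorem 3.4.** *For each $n\ge1$, let $X_n$ be a geodesically complete Hadamard space, let $p_n\in X_n$, and let $T_n:X_n\to X_n$ be $\alpha_n$-inverse strongly monotone with $\alpha_n>1$. If*
$$(\alpha_n-1)\,d(p_n,T_np_n)\to\infty,$$
*then the ultralimit of $(X_n,p_n)$ splits off a line.*

*Proof.* Choose integers $k_n\to\infty$ with $(\alpha_n-1)d(p_n,T_np_n)\ge k_n^5$ for large $n$. Lemma 3.3 with $k=r=k_n$ provides $z_n$ and $t_n$ such that $k_n^2\le t_n\le d(p_n,z_n)$.

Let $y=(y_n)$ be a point of the ultralimit. Then $L_n:=d(y_n,z_n)\to\infty$. For large $n$, extend $[z_n,y_n]$ to a unit speed geodesic $\ell_n:[-L_n,\infty)\to X_n$ with $\ell_n(-L_n)=z_n$ and $\ell_n(0)=y_n$. These geodesics define a line $\ell$ through $y$ in the ultralimit.

Let $y'=(y_n')$ be another point, with corresponding $L_n'$, $\ell_n'$, and $\ell'$. The function $g_n(s)=d(\ell_n(s),\ell_n'(s))$ is convex. For large $n$, both $y_n$ and $y_n'$ lie within $k_n$ of $p_n$, so Lemma 3.3 gives $g_n(t_n)\le14t_n/k_n$. Hence
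$$g_n(s)\le g_n(0)+\frac{14s}{k_n}\qquad(0\le s\le t_n).$$
At $s=-\min\{L_n,L_n'\}$, we have $g_n(s)=|L_n-L_n'|\le g_n(0)$. By convexity, $g_n\le g_n(0)$ between this value of $s$ and $0$.

Passing to the limit, we obtain $d(\ell(s),\ell'(s))\le d(y,y')$ for all $s\in\mathbb R$. Thus every point of the ultralimit lies on a line parallel to $\ell$, and Lemma 2.1 completes the proof. □

**Corollary 3.5.** *For a proper, geodesically complete, and cocompact Hadamard space $X$, the following are equivalent:*

(i) *$X$ does not split off a line;*

(ii) *there is $C\ge0$ such that, for every $\alpha>1$ and every $\alpha$-inverse strongly monotone $T:X\to X$,*
$$d(p,Tp)\le\frac C{\alpha-1}\qquad\text{for all }p\in X;\tag{3.5}$$

(iii) *for some $\alpha>1$, every $\alpha$-inverse strongly monotone self-mapping of $X$ has bounded displacement.*

*If these conditions hold, $Z$ is any Hadamard space, and $\alpha>1$, then every $\alpha$-inverse strongly monotone self-mapping of $Z\times X$ moves the $X$-coordinate by at most $C/(\alpha-1)$.*

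*Proof.* If (ii) fails, then Theorem 3.4 applies with $X_n=X$. After applying isometries, the base points lie in a compact set. Since $X$ is proper, the ultralimit is $X$ itself, so (i) fails. Clearly (ii) implies (iii). If $X=\mathbb R\times Y$, then $(s,y)\mapsto((1-\frac1\alpha)s,y)$ is $\alpha$-inverse strongly monotone and has unbounded displacement. Hence (iii) implies (i).

For the last assertion, write $T=(T_1,T_2)$, fix $u\in Z$, and put $V=T_2(u,\cdot)$. For the points $(u,p)$ and $(u,q)$, the left-hand side of (1.1) equals that for $V$ at $p,q$, while $\Psi_T\ge\Psi_V$. Hence $V$ is $\alpha$-inverse strongly monotone, and (3.5) applies to it. □

**Corollary 3.6.** *Let $X$ be a proper and geodesically complete Hadamard space, and let $T:X\to X$ be $\alpha$-inverse strongly monotone with $\alpha>1$. Then $T$ fixes every point whose tangent cone does not split off a line. If $X$ is also cocompact and has such a point, then $T=I$.*

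*Proof.* Condition (1.1) is invariant under rescaling of the metric. If $Tp\ne p$, apply Theorem 3.4 to $X_n=(X,n\,d)$, $T_n=T$, and $p_n=p$. By Lemma 2.2, the tangent cone at $p$ splits off a line.

Under the additional assumptions, $F(T)$ contains an orbit of the isometry group, so $d(\cdot,F(T))$ is bounded. Since $T$ is nonexpansive, $F(T)$ is closed and convex, and hence $d(\cdot,F(T))$ is convex. Suppose that $x\notin F(T)$, and extend a geodesic from a fixed point through $x$. Along it, this convex function starts at zero and is positive at $x$, so it is unbounded. This is a contradiction. □

The conclusion $T=I$ applies to regular trees of finite degree at least three and to their finite products. It also applies to the universal cover of a closed flat surface with at least one cone point, all cone angles exceeding $2\pi$. For $\alpha=1$, these spaces carry all metric projections and proximal mappings.

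On manifolds, we can identify the admissible displacements, apart from the case of equality in (3.6) below.

**Theorem 3.7.** *Let $M$ be a finite-dimensional Hadamard manifold and let $\alpha>1$.*

(i) *Let $S\subset M$ be closed and convex with nonempty interior, and let $T:S\to M$ be $\alpha$-inverse strongly monotone. For every $p\in S$, the vector $\xi=\exp_p^{-1}(Tp)$ satisfies*
$$\|d(\exp_p)_\xi\|\le\frac{2\alpha-1}{2\sqrt{\alpha(\alpha-1)}}.\tag{3.6}$$

(ii) *If a tangent vector $\xi$ at $p\in M$ satisfies (3.6) strictly, then some $\alpha$-inverse strongly monotone mapping, defined on a closed ball about $p$, sends $p$ to $\exp_p\xi$.*

*Proof.* Let $T$ be differentiable at an interior point $p$. Put $z=Tp$, $A=dT_p$, and $B=d(\exp_p^{-1})_z=(d(\exp_p)_\xi)^{-1}$. For $q=\exp_p(\varepsilon v)$, the number $-P$ is a mixed second difference of the smooth function $d^2/2$. The gradient of $d^2(\cdot,z)/2$ at $p$ is $-\exp_p^{-1}z$. Therefore
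$$P=\varepsilon^2\langle v,BAv\rangle+o(\varepsilon^2),\qquad a^2=\varepsilon^2|v|^2,\qquad b^2=\varepsilon^2|Av|^2+o(\varepsilon^2).\tag{3.7}$$

(i) By Lemma 2.4, $A$ is invertible and $\langle v,BAv\rangle\ge\rho|v||Av|$. Hence $|Bw|\ge\rho|w|$ for all $w$, which is (3.6). By Rademacher's theorem, the interior points of differentiability are dense in $S$. Continuity extends (3.6) to all of $S$.

(ii) Let $z=\exp_p\xi$. Take the polar decomposition $B=HO^{-1}$, where $O$ is a linear isometry from the tangent space at $p$ to that at $z$, and $H$ is positive definite. By assumption, $H>\rho I$. Put $\sigma=\sqrt{(\alpha-1)/\alpha}$ and $T=\exp_z\circ\,\sigma O\circ\exp_p^{-1}$.

Let $\Theta$ be the left-hand side of (2.3) minus its right-hand side, regarded as a smooth function on $M\times M$. It vanishes on the diagonal together with its first derivatives. By (3.7), its Hessian in the second variable at $(p,p)$ is twice the quadratic form
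$$(2\alpha-1)\sigma\langle v,Hv\rangle-2(\alpha-1)|v|^2 .$$
This form is positive definite, since $(2\alpha-1)\sigma\rho=2(\alpha-1)$. By Taylor's formula, $\Theta\ge0$ near $(p,p)$. □

If $\dim M\ge2$ and the sectional curvature is at most $-1$, then Rauch's comparison theorem turns (3.6) into the following bound for $D=d(p,Tp)$:
$$\frac{\sinh D}D\le\frac{2\alpha-1}{2\sqrt{\alpha(\alpha-1)}},\qquad\text{and hence}\qquad D\le\frac{\sqrt3}{2\sqrt{\alpha(\alpha-1)}}.\tag{3.8}$$
The second inequality uses $\sinh^2D\ge D^2+D^4/3$. By Theorem 3.7(ii), the first is sharp for mappings defined on balls of hyperbolic space.

## 4. Applications

We first apply Theorem 3.1 with $\alpha=\frac12$. Then $\beta=1-\frac\mu2$, and (1.2) gives the following estimate, which requires no fixed point.

**Theorem 4.1.** *If $T:S\to X$ is nonexpansive and $\mu\in(0,1)$, then*
$$d^2(T_\mu p,T_\mu q)\le d^2(p,q)-(1-\mu)\Psi_{T_\mu}(p,q)\qquad\text{for all }p,q\in S.$$
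*That is, $T_\mu$ is $\frac1{2-\mu}$-firmly nonexpansive in the sense of [6, 7]. This constant cannot be improved in the class of Hadamard spaces.*

Next, let $f:X\to\mathbb R\cup\{\infty\}$ be proper, convex, and lower semicontinuous, and let $J_\lambda z$ be the minimizer of $f+\frac1{2\lambda}d^2(\cdot,z)$. In a Hilbert space, $f$ has an $L$-Lipschitz gradient if and only if $J_\lambda$ is $(1+\frac1{L\lambda})$-inverse strongly monotone. This follows from the Baillon–Haddad theorem [5]. The latter condition makes sense in every Hadamard space, and it leads to an analogue of [10, Proposition 13] that also covers singular spaces.

**Theorem 4.2.** *Let $X$ be a proper, geodesically complete, and cocompact Hadamard space that does not split off a line, and let $C$ be as in (3.5). If $J_\lambda$ is $(1+\frac1{L\lambda})$-inverse strongly monotone for some $\lambda,L>0$, then $f$ is finite and $CL$-Lipschitz on $X$.*

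*Proof.* Put $G=CL$. By (3.5), $d(z,J_\lambda z)\le\lambda G$ for all $z$. Fix $y$ with $f(y)<\infty$. Strong convexity of $f+\frac1{2\lambda}d^2(\cdot,z)$ and the triangle inequality give
$$f(J_\lambda z)-f(y)\le\frac{d^2(z,y)-d^2(z,J_\lambda z)-d^2(J_\lambda z,y)}{2\lambda}\le G\,d(J_\lambda z,y).$$
Let $x\ne y$, and extend $[y,x]$ to a unit speed ray $\gamma$ from $y$. For large $n$, put $s_n=d(x,y)/n$ and $x_n=(1-s_n)y\oplus s_nJ_\lambda\gamma(n)$. Then $d(x_n,x)\le s_n\lambda G\to0$, and convexity gives $f(x_n)\le f(y)+s_nG(n+\lambda G)$. By lower semicontinuity, $f(x)\le f(y)+G\,d(x,y)$. Thus $f$ is finite everywhere, and $x$ and $y$ can be exchanged. □

## 5. Examples

The first two examples complete the proof of Theorem 3.1.

**Example 5.1.** Let $0<\alpha\le1$, $\mu\in(0,1)$, and $\kappa=4(1-\alpha)$, so that $\alpha\kappa\le1$. Form a tree $X$ by joining two unit segments $A,B$ and a ray $\Gamma$ at a common endpoint $o$. Define the height $h=d(\cdot,o)$ on $\Gamma$ and $h=-d(\cdot,o)$ on $A\cup B$. Let $D(p)=\frac1\mu+\kappa\,d(p,o)$ on $B$, and let $D(p)=\frac1\mu$ elsewhere. Define $Tp$ as the point of $\Gamma$ at height $h(p)+D(p)$. Then $T_\mu p$ is the point of $\Gamma$ at height $h(p)+\mu D(p)$.

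Put $v=h(q)-h(p)$, $\delta=D(p)-D(q)$, and $e=a^2-v^2$. Since $d(x,z)=|h(x)-h(z)|$ whenever $z\in\Gamma$, we have
$$a^2-P=e+v\delta,\qquad\Psi=e+\delta^2 .$$
If $p,q$ both lie in $A\cup\Gamma$, or both lie in $B\cup\Gamma$, then $e=0$ and $\delta=\lambda v$ with $0\le\lambda\le\kappa$. Hence (1.1) holds. If $p\in A$ and $q\in B$ are at distances $s$ and $t$ from $o$, then $e=4st$, $v=s-t$, and $\delta=-\kappa t$. Hence
$$a^2-P-\alpha\Psi=\kappa(1-\alpha\kappa)t^2\ge0 .$$
Thus $T$ is $\alpha$-inverse strongly monotone. For $T_\mu$ and a constant $\beta'$, the last computation gives
$$a^2-Q-\beta'\Psi_\mu=\big(4(1-\beta')-\mu\kappa\big)st+\mu\kappa(1-\beta'\mu\kappa)t^2 .$$
Taking $s=1$ and small $t>0$, we see that $\beta'\le1-\mu+\mu\alpha$ is necessary.

**Example 5.2.** Let $\alpha>1$ and $\mu\in(0,1)$. Let $Y$ be $\mathbb R^2$ with a ray $\Gamma:[0,\infty)\to Y$ attached at the origin, and let $X=Y\times\mathbb R$. For $0<\varepsilon<1/\alpha$, define $L>0$ by $\varepsilon L^2=(\alpha-1)/(1-\alpha\varepsilon)$. Let $S$ be the segment of points $p(s)=((1,s),Ls)$ with $|s|\le1$. With $r(s)=\sqrt{1+s^2}$, set
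$$Tp(s)=\big(\Gamma(\tfrac2\mu-r(s)),(1-\varepsilon)Ls\big),\qquad\text{so that}\qquad T_\mu p(s)=\big(\Gamma(2-r(s)),(1-\mu\varepsilon)Ls\big).$$
For the pair $p(s),p(s')$, put $\Delta=s-s'$ and $e=\Delta^2-(r(s)-r(s'))^2$. Then
$$a^2-P=e+\varepsilon L^2\Delta^2,\qquad\Psi=e+\varepsilon^2L^2\Delta^2 .$$
Hence $a^2-P-\alpha\Psi=(\alpha-1)(\Delta^2-e)\ge0$. The same formulas hold for $T_\mu$ with $\mu\varepsilon$ in place of $\varepsilon$. Taking $s'=-s\neq0$ shows that the constant of $T_\mu$ is at most
$$\frac{1+\mu\varepsilon L^2}{1+\mu^2\varepsilon^2L^2},$$
which tends to $1-\mu+\mu\alpha$ as $\varepsilon\to0$.

The next example shows that (3.5) has the right order as $\alpha\to\infty$.

**Example 5.3.** In the upper half-space model of hyperbolic space $\mathbb H^n$, $n\ge2$, let $\Phi_s$ multiply the last coordinate by $e^s$. It moves every point by $|s|$. We show that, for every $\alpha>1$, the mapping $T=\Phi_D$ with $D=1/(2\alpha)$ is $\alpha$-inverse strongly monotone.

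If $p,q$ lie on one vertical line, then $\Psi=0$ and $a=b$. Otherwise, $r=d(\Phi_sp,\Phi_tq)$ satisfies
$$\cosh r=\cosh(\delta+s-t)+w,\qquad w=w_0e^{-s-t},$$
for constants $\delta\in\mathbb R$ and $w_0>0$. Put $\phi=r^2/2$. Differentiation gives
$$g:=-(\phi_s+\phi_t)=\frac{2wr}{\sinh r},\qquad1+\phi_{st}=\frac{2w(\sinh r\cosh r-r)}{\sinh^3r}\le\frac23\,g .$$
Here we used $\sinh r\cosh r-r\le\frac23r\sinh^2r$, which follows by differentiating and using $\sinh r\le r\cosh r$.

The function $\log(r/\sinh r)$ is $1$-Lipschitz, so $g(s,t)\le e^{2D}g(s,s)$ on $[0,D]^2$. Therefore
$$\Psi=2\int_0^D\!\!\int_0^D(1+\phi_{st})\,ds\,dt\le\frac43De^{2D}\int_0^Dg(s,s)\,ds=\frac23De^{2D}(a^2-b^2).$$
Since $(2\alpha-1)De^{2D}=(1-D)e^{2D}\le e/2<\frac32$, inequality (1.2) follows.

Together with (3.8), this shows that the supremum of the displacements of $\alpha$-inverse strongly monotone self-mappings of $\mathbb H^n$ lies between $\frac1{2\alpha}$ and $\frac{\sqrt3}{2\sqrt{\alpha(\alpha-1)}}$.

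**Example 5.4.** Let $M$ be the cone of positive definite $n\times n$ matrices with the metric $\langle U,V\rangle_p=\operatorname{tr}(p^{-1}Up^{-1}V)$. For $n=1$, this is the space of [15, Example 5.1]. Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $p^{-1}Tp$. Moving $p$ to the identity matrix and diagonalizing $\xi$, one finds that the left-hand side of (3.6) is
$$\frac{\sinh(\frac12\log\chi)}{\frac12\log\chi}.$$
For instance, $\alpha=2$ forces $\chi<e^{1.2}<3.33$ at every point.

Now take $Tp=p^{1/2}$, the midpoint of $p$ and the identity matrix. This mapping is $\frac12$-generalized demimetric for every $n$. It is the relaxation of a constant mapping, so it is $1$-inverse strongly monotone by Theorem 3.1. For $n\ge2$, the ratio $\chi$ is unbounded, so no $\alpha>1$ is admissible. Thus the best constant of the test mapping of [15] is $2$ for $n=1$, and it is exactly $1$ for every $n\ge2$.

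**Remark 5.5.** Cocompactness cannot be dropped from Corollary 3.5. On three rays joined at a point $o$, the mapping $p\mapsto(1-\frac1\alpha)p\oplus\frac1\alpha o$ is $\alpha$-inverse strongly monotone and has unbounded displacement. The same formula on $[0,1]$ with $o=0$ shows that geodesic completeness cannot be dropped from Corollary 3.6.

## 6. Conclusion

We determined the best constant of inverse strong monotonicity that relaxation guarantees in all Hadamard spaces. We also proved that, on proper, geodesically complete, and cocompact spaces, a self-mapping with $\alpha>1$ can have unbounded displacement only in the presence of a Euclidean factor. The bound (3.5) has the optimal order as $\alpha\to\infty$. We do not know its optimal order as $\alpha\downarrow1$; on manifolds of dimension at least two with curvature at most $-1$, (3.8) gives a logarithmic bound.
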